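# Tight Policy Size Bounds and Average-Case Lattice Hardness for non-FIFO Planning on Sampled Roadmaps

Claude

*Autonomous unpublished manuscript*

**Abstract**—We prove lower bounds for time-dependent shortest paths, with piecewise-constant edge times and no waiting, on random roadmaps. Lee, Yoo, Anstee and Fitch gave an exact algorithm for this non-FIFO problem, applied it to PRM\* roadmaps in flow fields, and suggested that its worst case is rare. We take $N$ uniform samples in the unit cube of fixed dimension $d\ge2$, a PRM\* radius with a large enough constant, exact edge times, and one fixed flow: still water beside a strong current that stops at a known time. With high probability, every optimal policy has $\exp(\Omega(N^{1/d}))$ pieces. This is tight, since $\exp(O(N^{1/d}))$ pieces suffice for every bounded-speed forecast with a fixed number of updates. In our flow, the least loss in travel time attainable with $P$ pieces is $\exp(-\Theta(\sqrt{N^{1/d}\log P}))$ for $N^4\le P\le\exp(cN^{1/d})$. Finally, suppose that a polynomial-time planner comes within $\exp(-N^\epsilon)$ of the optimum in this flow with constant probability, for some fixed $\epsilon>0$. Then the shortest independent vectors problem can be approximated within a polynomial factor on every lattice in randomised polynomial time.

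## I. Introduction

A vehicle that cannot stop must pass time by moving. If a current blocks its route until a known moment, it has to find a detour of the right duration. This is a non-FIFO instance of the *time-dependent shortest path* (TDSP) problem: a later arrival at an intermediate point can give an earlier arrival at the goal.

Lee, Yoo, Anstee and Fitch [1] solve such instances exactly when the edge times are piecewise constant. Their algorithm returns a *policy*, which specifies the next state as a piecewise-constant function of time, and they run it on PRM\* roadmaps [2]. They describe the algorithm as polynomial. The bound they prove, $O((|S||C_m|)^{k+2})$ for $|S|$ states and $|C_m|$ pieces per edge, is polynomial when the number $k$ of edge transitions is fixed. They argue that the worst case is rare, particularly because breakpoints tend to coincide.

Worst-case hardness does not test this argument, since it relies on edge times chosen by an adversary. A roadmap has random states, and its edge times come from geometry. It could be that exact planning is efficient on almost all roadmaps.

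In this paper, we show that it is not. We use $N$ uniform samples in $[0,1]^d$, with $d\ge 2$ fixed, and a connection radius with a large enough constant. Our lower bounds hold in one fixed, discontinuous flow, in which each edge function has at most two pieces. With high probability, the smallest optimal policy has $\exp(\Theta(N^{1/d}))$ pieces. No bounded-speed forecast with a fixed number of updates is worse, apart from the constant in the exponent (Theorem 2). We also determine, up to such a constant, the loss in travel time of the best policy of each size from $N^4$ to $\exp(cN^{1/d})$ (Theorem 1).

One might try to avoid the large output by planning for a single departure time. We show that doing so in our flow to within $\exp(-N^\epsilon)$, on any constant fraction of roadmaps, is as hard as approximating a standard lattice problem within a polynomial factor in the worst case (Theorem 3).

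These results show that random sampling does not make the exact problem tractable. They concern exact or very accurate solutions with real-valued edge times. In our example, inverse-polynomial accuracy is easy to attain.

### A. Related work

Orda and Rom [3] proved that TDSP without waiting is NP-hard, and Zeitz [4] proved strong NP-hardness for piecewise-linear edge times. In the FIFO case, Foschini, Hershberger and Suri [5] showed that arrival functions can have superpolynomially many pieces. These are worst-case results, and we know of no earlier superpolynomial lower bound for TDSP on random roadmaps. Randomness does remove the worst case in some related problems, such as knapsack [6].

Our analysis uses Lueker's theorem on random subset sums [7], [8]. It also adapts the level-set argument for greedy lattice animals [9] and Cauchy–Schwarz decoupling, as used in [10].

Reductions from worst-case lattice problems to random instances began with Ajtai [11], and we use the version in [12], [13]. Closest to Theorem 3 is the work of Vafa and Vaikuntanathan [14], who prove lattice hardness for partitioning independent random numbers. Packing a vector into one number, as we do, has precedents there and in [15]. The new difficulty is that the $\Theta(N\log N)$ edge lengths of a roadmap are functions of only $dN$ coordinates. We show that a block of digits of every edge length can nevertheless be prescribed efficiently, without changing the distribution of the samples.

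## II. Background and Problem Formulation

### A. Sampled roadmap

Fix $d\ge2$ and a constant $\gamma\ge4\sqrt d$. The states $1,\dots,N$ lie at independent uniform points $x_1,\dots,x_N$ of $[0,1]^d$. Write
$$L=N^{1/d},\qquad r=\gamma(\log N/N)^{1/d},\qquad \ell_{uv}=|x_u-x_v|.$$
Distinct states $u,v$ are joined in both directions if $\ell_{uv}\le r$. A *path* may repeat states and edges. Its *length* is the sum of its edge lengths.

Throughout, $N$ is large, and *whp* means with probability $1-o(1)$. The letters $c$ and $K$ denote positive constants, independent of $N$, that may change between occurrences. Constants with subscripts are fixed.

### B. Edge times and policies

A vehicle entering edge $(u,v)$ at time $t>0$ reaches $v$ at time $t+C_{uv}(t)$ and cannot wait there. A *bounded forecast* has constants $V$ and $0<p_1<\dots<p_m$. Each edge time satisfies $\ell_{uv}/V\le C_{uv}(t)\le\infty$ and is constant on each of the *frames* $(0,p_1],\dots,(p_m,\infty)$.

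Let $T^*_s(t)$ be the least travel time from $s$ to the goal $s_g$, departing at time $t$. A *policy* $\pi$ gives a piecewise-constant next state $\pi_s(t)$ for each $s$, and has travel times $T^\pi_s(t)$. Its *size* is the total number of pieces, which may be intervals of any kind. It is *optimal* if $T^\pi=T^*$. Its *regret* from the initial state $s_0$ is
$$\sup_{0<t\le1}\big(T^\pi_{s_0}(t)-T^*_{s_0}(t)\big).$$

### C. Problem formulation

**Problem 1 (Policy size).** Determine the least regret $R(P)$ of a policy of size at most $P$, and the least size of an optimal policy.

**Problem 2 (Planning for one departure time).** Given read access to the binary digits of the samples, output a path from $s_0$ to $s_g$ whose travel time, departing at time $1$, is at most $T^*_{s_0}(1)+\delta$.

Our lower bounds use the following example. It is a simplified form of the experiment in [1], where the vehicle lingers until a current weakens.

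**Example 1 (Gate flow).** The vehicle has unit speed, and $p=10d$. The flow is $(-2,0,\dots,0)$ at points with first coordinate at least $1/2$ and times $t\le p$. It is zero otherwise. Following the edge model of [1], we hold the flow at its departure-time value while an edge is traversed. We use exact edge times, with value $\infty$ if no heading reaches the endpoint.

Let $W$ be the set of states with first coordinate below $1/2$. Then
$$C_{uv}(t)=\begin{cases}\ell_{uv}&\text{if } u,v\in W\text{ or }t>p,\\ \infty&\text{if }u\in W,\ v\notin W\text{ and }t\le p.\end{cases}$$
The remaining edge times do not affect a vehicle that starts in $W$. This is a bounded forecast with $m=1$ and $V=3$. We take $s_0$ to be the first state in $W$ and $s_g$ the first state outside $W$.

## III. Path Lengths on a Sampled Roadmap

This section concerns only the samples. We show that paths of length about $w/L$ have $\exp(O(w))$ different lengths. These lengths are separated at one scale exponentially small in $w$, and dense at another.

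**Lemma 1 (Basic geometry).** *There is an integer $\kappa=\Theta(\log N)$ such that whp:*

*(a) any two samples are at least $N^{-2}$ apart;*

*(b) each sample has at most $\kappa$ others within distance $2r$;*

*(c) any states $u,v$ are joined by a path of length at most $4\sqrt d\,\ell_{uv}\le4d$, which stays in $W$ if $u,v\in W$.*

*Proof.* The expected number of pairs violating (a) is $O(N^{2-2d})$. Part (b) follows from Chernoff's bound and a union bound.

For (c), divide $[0,1]^d$ into cubes of side $\sigma\in[r/(3\sqrt d),r/(2\sqrt d)]$, with $1/\sigma$ even. Each is empty with probability at most $N^{-16/9}$, so whp none is. Samples in touching cubes are adjacent. If $\ell_{uv}>r$, we can pass from $u$ to $v$ through touching cubes in at most $\ell_{uv}/\sigma+1$ steps, staying in $W$ if required. The length is at most $3\sqrt d\,\ell_{uv}+r$. ∎

The *multiplicity vector* of a path records how often it uses each directed edge. Let $\mathcal Z_w$ be the set of multiplicity vectors of paths of length at most $w/L$ in the complete graph on the samples, including the empty path.

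**Lemma 2 (Number of multiplicity vectors).** *Whp, $|\mathcal Z_w|\le e^{Kw}$ for all $w\in[\sqrt L,L^{3/2}]$.*

*Proof.* Scale space by $L$. We can couple the samples with a Poisson process $\Pi$ of intensity $2$ that contains them whp. Consider the $O(N)$ unit grid cubes meeting $[0,L]^d$, indexed by integer vectors. For such a cube $B$, put $n_B=|\Pi\cap B|$ and
$$Y_B=n_B^2+\sum_{x\in\Pi\cap B}\ \sum_{y\in\Pi,\ 0<|x-y|<1}\log\frac1{|x-y|}.$$
All moments of $Y_B$ are finite. Hence $\Pr(Y_B\ge2^j)\le K4^{-dj}$, and whp every $Y_B$ is at most $L^{1/4}$. The variables $Y_B$ are independent within each residue class of indices modulo $3$.

Call a list of distinct cubes a *$w$-chain* if the $\ell_1$ distances between consecutive indices sum to at most $w$. It has at most $w+1$ members, and its sublists are also $w$-chains. The number of $w$-chains with $k\le w+1$ members is at most
$$KN2^{dk}\binom{w+dk}{dk}\le KN(Kw/k)^{dk}.$$
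Take $k_j=\lceil K_14^{-j}w+\log^2N\rceil$, with $K_1$ large. The expected number of $w$-chains of $k_j$ congruent cubes, all with $Y_B\ge2^j$, is at most
$$KN(K4^{-j}w/k_j)^{dk_j}\le KN2^{-k_j}.$$
A union bound shows that whp there are none for any integers $w\le L^2$ and $0\le j\le\log N$. Consequently, every $w$-chain with $\sqrt L\le w\le L^2$ satisfies
$$\sum_B Y_B\le w+1+\sum_{1\le 2^j\le L^{1/4}}2^{j+1}3^dk_j\le Kw. \tag{1}$$

Now take a path of scaled length at most $w$, and mark points along it at unit spacing. Consecutive marks lie in equal or touching cubes. Let $U$ consist of these cubes and all cubes touching them. Then $U$ contains the path, can be listed as an $O(w)$-chain, and has at most $KN3^{d\lceil w\rceil}$ possible values.

For fixed $U$, let $e$ range over ordered pairs of distinct samples in $U$. The number of nonnegative integer vectors $z$ with $\sum_e z_e\ell_e\le w$ is at most
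$$\sum_z \exp\Big(w-\sum_e z_e\ell_e\Big)=\exp(w)\prod_e\big(1-\exp(-\ell_e)\big)^{-1}.$$
We have $-\log(1-\exp(-\ell))\le2\exp(-\ell)+\max\{0,\log(1/\ell)\}$ and $2n_Bn_{B'}\le n_B^2+n_{B'}^2$. Summing over pairs of cubes bounds the logarithm of the product by $K\sum_{B\in U}Y_B$. This is $O(w)$ by (1). ∎

**Lemma 3 (Separation of lengths).** *There is $K_0$ such that whp, for all $w\in[\sqrt L,L]$, any two paths of length at most $w/L$ have lengths that are equal or differ by more than $e^{-K_0w}$.*

*Proof.* Divide $[0,1]^d$ into cells of side $h=N^{-3}$. Obtain $X'$ from the sample set $X$ by resampling each point within its cell. Then $X'$ has the same law as $X$. Condition on an $X'$ satisfying Lemmas 1(a) and 2. The points of $X$ are now independent and uniform in their cells.

Corresponding distances in $X$ and $X'$ agree up to a factor $1+o(1)$, so the paths in question have vectors in $\mathcal Z_{2w}(X')$. The difference of two of their lengths is therefore one of at most $e^{Kw}$ fixed expressions
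$$f=\sum_{u<v}y_{uv}\ell_{uv},\qquad y_{uv}\in\mathbb Z.$$

Suppose that some $y_{uv}\neq0$. Choose an axis along which $x'_u-x'_v$ has the smallest absolute component. Let $\varphi,\psi$ be the coordinates of $x_u,x_v$ on this axis, and fix all other coordinates. Only $\ell_{uv}$ depends on both variables, so
$$\partial_\varphi\partial_\psi f=-y_{uv}\,\frac{\ell_{uv}^2-(\varphi-\psi)^2}{\ell_{uv}^3}.$$
This derivative has constant sign and absolute value at least $1/(3\sqrt d)$.

Let $\rho=\Pr(|f|\le\varepsilon)$, and take independent copies $\varphi',\psi'$. By two applications of Cauchy–Schwarz, $|f|\le\varepsilon$ holds at all four points of $\{\varphi,\varphi'\}\times\{\psi,\psi'\}$ with probability at least $\rho^4$. In that event, integrating the mixed derivative gives
$$|\varphi-\varphi'|\,|\psi-\psi'|\le12\sqrt d\,\varepsilon.$$
This has probability at most $K\sqrt\varepsilon/h$. Hence $\rho\le KN\varepsilon^{1/8}$.

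Take $\varepsilon=e^{-K'w}$ with $K'$ large, and apply a union bound over the expressions and over integers $w$. Other values of $w$ follow by rounding up. ∎

The next proof uses Lueker's theorem [7], as stated in [8, Theorem 1]. *There is an absolute constant $K$ with the following property. Let $0<\varepsilon<1/3$, and take at least $K\log(1/\varepsilon)$ independent uniform variables on $[-1,1]$. With probability at least $1-\varepsilon$, every point of $[-1,1]$ is within $\varepsilon$ of a subset sum.*

**Lemma 4 (Density of lengths).** *There is $c_0>0$ such that whp some state $a\in W$ has the following property. For all $w\in[\sqrt L,L]$ and all $\tau\ge w/L$, there is a closed path at $a$, inside $W$, with length in $(\tau,\tau+e^{-c_0w}]$.*

*Proof.* Take a row of $\lfloor L/3\rfloor$ consecutive cubes of side $1/L$ in the still half of the domain. If a cube contains exactly three samples $u<v<v'$, give it the value $\xi=L(\ell_{uv}-\ell_{uv'})$. Given the assignment of samples to cubes, these values are independent, with a common law that does not depend on $N$.

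This law has density bounded below on $[-1/8,1/8]$. Indeed, in units of $1/L$, there is a positive probability that $u$ is within $1/8$ of the centre and $\ell_{uv'}\in[3/16,1/4]$. The distance $\ell_{uv}$ then has density bounded below on $[1/16,3/8]$. We can therefore *mark* each such cube with a constant probability so that the marked values are independent and uniform on $[-1/8,1/8]$.

The number of marked cubes among the first $j$ has mean $\Theta(j)$ and variance $O(j)$. Apply Chebyshev's inequality and Lueker's theorem. With probability $1-O(1/j)$, the subset sums of their values come within $e^{-cj}$ of every point of $[-1/8,1/8]$. Whp this holds for all powers of two $j\in[L^{1/3},L/3]$. Chebyshev's inequality also shows that whp one of the first $\lfloor L^{1/3}\rfloor$ cubes contains two samples $a,a'$ at distance at most $1/(8L)$.

Starting from $a$, visit the state $u$ of each marked cube among the first $j$, in order, and return to $a$. At each $u$, add a round trip to either $v$ or $v'$. By Lemma 1(c), this gives closed paths in $W$ with lengths
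$$\ell_0+\frac2L\sum_{i\in I}\xi_i,\qquad \ell_0\le K_2j/L,$$
where $I$ ranges over all subsets of these marked cubes and $K_2\ge3$ is a constant. These lengths approximate every point of $[\ell_0-1/(4L),\ell_0+1/(4L)]$ within $2e^{-cj}/L$.

A round trip from $a$ to $a'$ adds at most $1/(4L)$. By repeating it, we approximate every number at least $\ell_0$ to the same accuracy. Choose $j$ to be the largest power of two with $K_2j\le w$, and approximate $\tau+e^{-cj}/2$. ∎

## IV. Size of Travel Policies

Assume the conclusions of Lemmas 1–4. In the gate flow, let $D(v)$ be the length of a shortest path from $v$ to $s_g$. Let $v^*$ minimise $D$ over $W$, and put $D^*=D(v^*)\le4d$. Fix paths in $W$ from $s_0$ to $a$ and from $a$ to $v^*$, with lengths $\ell_{\rm in},\ell_{\rm out}\le4d$.

**Lemma 5 (Optimal arrival time).** *In the gate flow, for all $t\in(0,1]$,*
$$p+D^*<t+T^*_{s_0}(t)\le p+D^*+e^{-c_0L}. \tag{2}$$

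*Proof.* The first state reached after time $p$ lies in $W$, so at least $D^*$ time remains. This gives the lower bound.

For the upper bound, apply Lemma 4 with $w=L$ and $\tau=p-t-\ell_{\rm in}-\ell_{\rm out}\ge1$. Travel to $a$, follow the resulting closed path, and continue to $v^*$. The arrival time there is in $(p,p+e^{-c_0L}]$. Finish along a shortest path. ∎

Thus an optimal vehicle compresses a unit interval of departure times into an exponentially short interval of arrival times. The next theorem determines how many pieces such compression needs.

**Theorem 1 (Size against regret).** *There are constants $c_1,c,K>0$ such that whp, in the gate flow, for all $P$ with $N^4\le P\le e^{c_1L}$,*
$$\exp\big(-K\sqrt{L\log P}\big)\le R(P)\le\exp\big(-c\sqrt{L\log P}\big).$$

*Proof.* Put $w=\sqrt{L\log P}$. With $c_1\le1$, we have $w\in[\sqrt L,L]$ and $\log P\le w$.

*Lower bound.* Let $\pi$ have size at most $P$ and regret at most $1$. By (2), each departure from $s_0$ in $(0,1]$ reaches the goal within time $15d$. Every edge it uses takes time equal to its length.

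Let $I\subset(0,1]$ be an open interval with $|I|\le e^{-K_0w}$. Suppose that all departures in $I$ begin with the same path. Call $t\in I$ *critical* if, after this path and a further length less than $w/L$, the vehicle is at some state $v$ at a breakpoint of $\pi_v$.

Two critical times $t\ne t'$ cannot have the same state and breakpoint. Otherwise their further lengths would satisfy $t+\ell=t'+\ell'$. This gives $0<|\ell-\ell'|<e^{-K_0w}$, contrary to Lemma 3. There are therefore at most $P$ critical times.

Some open subinterval of length at least $|I|/(P+1)$ contains no critical time. By induction on the edges, all its departures follow a common path until they have covered a further length $w/L$ or reached the goal.

Start with $I=(0,e^{-K_0w})$ and repeat this step at most $15dL/w+1$ times. We obtain an interval on which $\pi$ uses a single path to the goal. Its length is at least
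$$e^{-K_0w}(P+1)^{-15dL/w-1}\ge e^{-Kw},$$
because $L\log P=w^2$. On this interval $T^\pi_{s_0}$ is constant. Comparing its two ends using (2) gives regret at least $e^{-Kw}-e^{-c_0L}$. For small enough $c_1$, this is at least $e^{-Kw}/2$.

*Upper bound.* Put
$$J=\lfloor P/N^3\rfloor,\quad c_2=\min\{1,c_0/2\},\quad \nu=\lfloor c_2w/\log P\rfloor,\quad \lambda_i=(2/J)^i.$$
Taking $c_1\le c_2^2$ ensures $\nu\ge1$. Since $P^{1/5}\le J/2\le P$, we have
$$\nu w\le L,\qquad 2e^{-c_0w}\le\lambda_\nu\le e^{-c_2w/10}.$$

Choose times $\tau_0=\ell_{\rm in},\tau_1,\dots,\tau_\nu=p-\ell_{\rm out}$ with $\tau_{i+1}\ge\tau_i+\lambda_i+w/L$. This is possible because the required gaps total at most $3$, while $\tau_\nu-\tau_0\ge2d$. Let $I_i=(\tau_i,\tau_i+\lambda_i]$. The fixed path from $s_0$ brings all departures in $(0,1]$ to $a$ during $I_0$.

For $i<\nu$, cut $I_i$ into $J$ equal parts $(y,y+\lambda_{i+1}/2]$. For each part, Lemma 4 gives a closed path at $a$ with length in
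$$(\tau_{i+1}-y,\ \tau_{i+1}-y+\lambda_{i+1}/2].$$
It carries that part into $I_{i+1}$. From $I_\nu$, the vehicle continues to $v^*$, arrives after time $p$, and takes a shortest path to the goal. It finishes by time $p+D^*+\lambda_\nu$.

It remains to express this plan as a policy. Each edge of each path gives an *instruction*: a state, an interval of times and a next state. There are $O(\nu J)$ paths, each with $O(N^2)$ edges by Lemma 1(a). Order the instructions arbitrarily and obey the first that applies, using a fixed default otherwise. The resulting size is $O(\nu JN^2)\le P$.

Every instruction leads to the goal, or to a state and time covered by another instruction, and does so by time $p+D^*+\lambda_\nu$. Each step takes at least $N^{-2}$. Hence the policy reaches the goal by that time, and its regret is at most $\lambda_\nu$ by (2). ∎

**Theorem 2 (Size of optimal policies).**

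*(a) For every bounded forecast, whp there is an optimal policy of size $\exp(O(N^{1/d}))$.*

*(b) In the gate flow, whp every optimal policy has size $\exp(\Omega(N^{1/d}))$, and $T^*_{s_0}$ has $\exp(\Omega(N^{1/d}))$ pieces.*

*Proof.* For (a), let $C^{(i)}_e$ be the time of edge $e$ in frame $i$. Let $\mathcal B$ be the set of finite numbers
$$p_j-\sum_{i\le j}\sum_e z^{(i)}_eC^{(i)}_e,\qquad j\le m,$$
where each $z^{(i)}\in\mathcal Z_{Vp_mL}$ is supported on roadmap edges. Lemma 2 gives $|\mathcal B|\le e^{KL}$.

Suppose that a vehicle departing at time $t$ is at a state exactly at an update time. The edges it has entered in each frame form a subpath of length at most $Vp_m$, so $t\in\mathcal B$. Induction on the edges now shows that every path has constant travel time on each interval disjoint from $\mathcal B$.

At each state, choose the first edge of an optimal path on each such maximal interval and at each point of $\mathcal B$. Where the goal is unreachable, choose arbitrarily. Each step of this policy reduces a finite optimal remaining time by exactly the edge time, so the policy is optimal. Its size is at most $N(2|\mathcal B|+1)$.

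For (b), Theorem 1 shows that every policy of size at most $e^{c_1L}$ has positive regret. By (2), $T^*_{s_0}$ is not constant on any subinterval of $(0,1]$ longer than $e^{-c_0L}$. ∎

**Remark 1 (Consequences for exact algorithms).** Any algorithm that lists an optimal policy, including that of [1], needs time $\exp(\Omega(N^{1/d}))$ on almost all roadmaps in the gate flow. Merging coincident or redundant breakpoints does not help, since Theorem 2(b) applies to the smallest policy.

## V. Hardness of Planning on a Typical Roadmap

### A. Lattice problems

The *shortest independent vectors problem* (SIVP) asks for $n$ linearly independent vectors in an $n$-dimensional lattice, minimising the length of the longest. The *short integer solution* problem (SIS) gives a uniform matrix $A\in\mathbb Z_q^{n\times n'}$. It asks for a nonzero integer vector $z$ with $Az\equiv0\pmod q$ and $|z|\le\beta$. We use three known results, and write $\|x\|_{\mathbb T}$ for the distance from $x$ to the nearest integer.

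1. Let $n'$ and $\beta$ be polynomially bounded, and let $q\ge\beta\cdot\omega(\sqrt{n\log n})$ be prime. If SIS can be solved with non-negligible probability in randomised polynomial time, then SIVP can be approximated within $\beta\cdot\tilde O(\sqrt n)$ on every lattice in randomised polynomial time [12], [13, Proposition 5.7].
2. Given a rational lattice of dimension $n$ and a rational target, one can find in polynomial time a lattice point within $2^{n/2}$ times the least possible distance of the target [16].
3. The covering radius of an $n$-dimensional lattice is at most $n/(2\lambda)$, where $\lambda$ is the length of a shortest nonzero vector of its dual [17].

### B. Prescribing digits of the edge lengths

The first lemma is an effective form of Kronecker's theorem, obtained by the method of [16].

**Lemma 6 (Simultaneous approximation).** *Let $k,M\ge1$ and $H\ge Z\ge4^kM$ be integers. Suppose that $\alpha\in\mathbb Q^k$ satisfies*
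$$\|y\cdot\alpha\|_{\mathbb T}\ge Z/(HM)\quad\text{for all }y\in\mathbb Z^k\text{ with }0<\|y\|_\infty\le Z. \tag{3}$$
*Given $\theta\in\mathbb Q^k$, one can find in polynomial time an integer $j$ with $|j|\le H$ and $\|j\alpha_i-\theta_i\|_{\mathbb T}\le1/M$ for all $i$.*

*Proof.* Consider the lattice of points $(j/(HM),\,j\alpha+u)$, with $j\in\mathbb Z$ and $u\in\mathbb Z^k$. Its dual consists of the points $(HM(y_0-y\cdot\alpha),\,y)$, with $y_0\in\mathbb Z$ and $y\in\mathbb Z^k$. By (3), every nonzero dual vector has length at least $Z$. Results 2 and 3 give a lattice point whose distance from $(0,\theta)$ is at most $2^{(k+1)/2}(k+1)/(2Z)\le1/M$. ∎

To *generate* real points means to compute a finite prefix of their digits and supply later digits, on request, by fresh coin tosses.

**Lemma 7 (Prescribed digits).** *Let $M$ be an integer with $N\le M\le2^N$. There is a negative power of two $\eta$, with $\log(1/\eta)=O(\log N\log M)$, and a randomised polynomial-time algorithm with the following property. Given independent uniform residues $b_e\in\mathbb Z_M$, one for each unordered pair of states, it generates $N$ points such that:*

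*(a) the points are exactly independent and uniform in $[0,1]^d$;*

*(b) whp, every edge $e$ of their roadmap satisfies $\|\ell_e/\eta-b_e/M\|_{\mathbb T}\le4/M$.*

*Proof.* Put $Z=4^\kappa M$ and $H=(NZ)^{10\kappa}$, with $\kappa$ from Lemma 1. Let $h$ be the largest power of two not exceeding $1/(N^3HM)$. Let $\eta$ be the largest power of two not exceeding $h/(N^2H)$. Then $\log(1/\eta)$ is as claimed. Divide $[0,1]^d$ into cells of side $h$, and fix a rational $r'\in[3r/2,7r/4]$. The algorithm has four steps.

1. Draw uniform samples $X$. Let $E$ be the set of pairs whose cell centres are at distance between $N^{-2}/2$ and $r'$. For each pair $u<v$ in $E$, consider the unit vector from the centre for $u$ to the centre for $v$. Compute a rational $\alpha_{uv}$ within $1/(2HM)$ of its first coordinate, using the centres alone.
2. For every pair $e$, compute an integer $g_e$ within $1$ of $M\ell_e(X)/\eta$. Put $\theta_e=((b_e-g_e)\bmod M)/M$.
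3. For $v=1,\dots,N$, run the algorithm of Lemma 6 to seek an integer $j_v$ with $|j_v|\le H$ and
$$\|(j_v-j_u)\alpha_{uv}-\theta_{uv}\|_{\mathbb T}\le1/M\quad\text{for all }u<v\text{ with }uv\in E. \tag{4}$$
Set $j_v=0$ if there are no such $u$, if there are more than $\kappa$, or if the attempt fails.
4. Add $\eta j_v$ to the first coordinate of $x_v$, wrapping around within its cell.

For (a), the vector $b$ is uniform and independent of $X$, so $\theta$ is independent of $X$. The integers $j_v$ depend only on $\theta$ and the cells. Given these, the points are independent and uniform within their cells, and step 4 preserves this distribution. Only polynomially many digits are read or changed.

For (b), assume that $X$ satisfies Lemma 1(a,b). Then $E$ contains every edge of the output roadmap, and each state is in at most $\kappa$ pairs of $E$. Moving two points within their cells changes the unit vector between them by $O(hN^2)$. Its first coordinate therefore always lies within $1/(HM)$ of $\alpha_{uv}$.

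We next show that whp (3) holds at every state. Let $\tilde\alpha_{uv}$ be the first coordinate of the true unit vector from $x_u$ to $x_v$ in $X$. A failure of (3) gives a state $v$, distinct other states $u_1,\dots,u_k$ with $k\le\kappa$, and an integer vector $y$ with $0<\|y\|_\infty\le Z$, such that
$$\Big\|\sum_iy_i\tilde\alpha_{u_iv}\Big\|_{\mathbb T}\le\varepsilon:=\frac{(\kappa+1)Z}{HM}.$$
There are at most $(NZ)^{2\kappa}$ choices. We bound the unconditional probability for each, assuming without loss of generality that $y_1\ne0$.

Fix every point except $x_{u_1}$. The inequality confines $\tilde\alpha_{u_1v}$ to $O(Z)$ intervals of length at most $2\varepsilon$. The direction from a fixed point of the cube to a uniform point has bounded density on the sphere. Since $d\ge2$, each interval has probability $O(\sqrt\varepsilon)$. The total failure probability is thus at most
$$K(NZ)^{2\kappa}Z\sqrt\varepsilon=o(1).$$
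Hence (4) holds whp. Also, the probability that any point wraps around is at most $2N\eta H/h\le2/N$.

When no point wraps, the mean value theorem shows that $\ell_{uv}/\eta$ changes by $(j_v-j_u)\alpha_{uv}$, with error at most $2H/(HM)=2/M$. Step 2 and (4) each contribute a further error of at most $1/M$. Modulo $1$, the new value is within $4/M$ of $g_e/M+\theta_e\equiv b_e/M$. ∎

### C. The reduction

**Theorem 3 (Average-case hardness).** *Fix $\epsilon,\rho>0$. Suppose that a randomised polynomial-time algorithm solves Problem 2 in the gate flow with $\delta=\exp(-N^\epsilon)$. Suppose that it succeeds with probability at least $\rho$, over the roadmap and its own coins, for all large $N$. Then SIVP can be approximated within a polynomial factor on every lattice in randomised polynomial time.*

*Proof.* Decreasing $\epsilon$ only weakens the hypothesis, so assume $\epsilon<1/d$. Given $n$, put $N=n^{\lceil2/\epsilon\rceil}$. Choose a prime $q\in[N^6,2N^6]$, and put $M=q^n$. By Result 1, it suffices to solve SIS with $n'=\binom N2+n$ and $\beta=N^5$, with probability bounded below.

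Write the SIS matrix as $[A_1\mid A_2]$, with $A_2$ square. Whp $A_2$ is invertible modulo $q$, and then $A=A_2^{-1}A_1$ is uniform. Index its rows by $0,\dots,n-1$ and its columns by unordered pairs of states. Represent its entries in $\{0,\dots,q-1\}$, and put
$$b_e=\sum_{i=0}^{n-1}A_{ie}q^i.$$
These are independent uniform residues modulo $M$. Generate a roadmap by Lemma 7 and run the planner on it. Since
$$\log(M/\eta)=O(N^{\epsilon/2}\log^2N),$$
both $\delta$ and $e^{-c_0L}$ are at most $\eta/M$.

By Lemma 7(a), the planner receives a correctly distributed input. With probability at least $\rho-o(1)$, it succeeds and Lemmas 1, 5 and 7(b) all hold. Assume this event.

Consider the prefix of its path ending at the first state reached after time $p$. Let $\ell$ be its length, and let $z_e$ count its uses of $e$ in either direction. The prefix ends in $W$, so (2) gives
$$1+\ell+D^*\le p+D^*+2\eta/M.$$
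Hence $0<\ell-(p-1)\le2\eta/M$. Moreover, $z\ne0$ and $\|z\|_1\le pN^2$.

The number $(p-1)/\eta$ is an integer. Summing Lemma 7(b) along the prefix therefore gives
$$\Big\|\sum_ez_eb_e/M\Big\|_{\mathbb T}\le(4\|z\|_1+2)/M.$$
Equivalently, for some integer $y_0$ with $|y_0|\le4\|z\|_1+2\le6\|z\|_1$,
$$y_0+\sum_{i=0}^{n-1}(Az)_iq^i\equiv0\pmod{q^n}.$$

Define the carries $y_{i+1}=(y_i+(Az)_i)/q$ for $0\le i<n$. The congruence shows, by induction, that they are integers. Since $0\le(Az)_i\le(q-1)\|z\|_1$, induction also gives $|y_i|\le6\|z\|_1$. With $y=(y_0,\dots,y_{n-1})$, we have $Az+y\equiv0\pmod q$, and so
$$A_1z+A_2y\equiv0\pmod q,\qquad 0<|(z,y)|\le(1+6n)pN^2\le N^5.$$

This is an SIS solution. The reduction need not identify the correct prefix. It tries each one, takes $y_0$ to be the residue of least absolute value, and checks the resulting vector. ∎

**Remark 2 (Accuracy).** Theorem 3 applies in particular to exact planners. It does not extend to $\delta=N^{-O(1)}$. For such $\delta$, round the lengths down to multiples of $\delta/N^3$, which changes every relevant path length by $O(\delta/N)$. Choose the state $v\in W$ nearest the goal in the rounded graph. Search the pairs (state, rounded length) for a path in $W$ from $s_0$ to $v$ with rounded length in $(p-1,p-1+\delta/2]$, and finish along a shortest rounded path. Whp Lemma 4 supplies such a path, and the search takes polynomial time.

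**Remark 3 (Short descriptions that are hard to find).** By Theorem 1, whp a policy of size $N^4$ has regret below $\exp(-N^{1/(2d)})$. By Theorem 3, finding even one path of that accuracy is as hard as worst-case polynomial-factor SIVP.

## VI. Conclusion and Future Work

We have shown that exact non-FIFO planning is intractable on typical sampled roadmaps in one fixed flow with a single forecast update. Optimal policies there need $\exp(\Theta(N^{1/d}))$ pieces, which is the largest possible order in the exponent for a bounded forecast. We have also found the trade-off between size and regret in this flow, and have based the hardness of a single accurate query on worst-case lattice problems.

Our example uses a current stronger than the vehicle. It remains open how large policies must be in weak currents, where the continuous problem is FIFO but the piecewise-constant edge model need not be. It also remains open where polynomial-time planning stops being possible between errors $N^{-O(1)}$ and $\exp(-N^\epsilon)$.
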